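\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mdframed,paralist}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Template-free Policy Synthesis for Distributional Reach-avoidance\\
in MDPs with a Holdable Initial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy in a Markov decision process (MDP) generates a sequence of state
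distributions. Distributional reach-avoidance asks that this sequence enter a
target set without leaving a safe set. Akshay, Chatterjee, Meggendorfer and
\v{Z}ikeli\'c gave a PSPACE synthesis algorithm that succeeds if some memoryless
policy has an affine certificate whose size fits a user-supplied template.

We remove the template when the initial distribution is \emph{holdable}, meaning
that some choice of actions keeps it unchanged, and lies outside the closure of
the target. Our algorithm is sound and always terminates. It succeeds if any
policy has an affine certificate of any size. It also succeeds if any continuous
policy has a polyhedral invariant with a continuous ranking function. Its success
is decided in $\Sigma_2^p$. The policy it returns need not be memoryless, is
computed in exponential time, and reaches the target in exponentially many steps.
The main tool is a fixed-point argument that compresses all these certificates
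into one of polynomial size. We also show that the same guarantee without
holdability would decide the Positivity problem. For arbitrary initial
distributions we obtain two weaker results in PSPACE: synthesis over all policies
for a given template size, and template-free verification of memoryless policies
for threshold targets.
\end{abstract}

\section{Introduction}

\noindent{\bf MDPs as distribution transformers.}
When an MDP models a large population, such as a robot swarm, the quantity of
interest is the fraction of agents in each state. A policy then determines a
sequence of distributions over the states. A \emph{distributional reach-avoid
property} requires this sequence to stay in a safe set $H$ until it enters a
target set $T$, where both sets are given by linear inequalities.

\smallskip\noindent{\bf Certificates and templates.}
Akshay, Chatterjee, Meggendorfer and \v{Z}ikeli\'c~\cite{ACMZ24} prove such
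properties with a certificate made of an invariant and a ranking function. Their
main algorithmic result \cite[Theorem~3]{ACMZ24} takes a \emph{template size}
$N_I$. It finds, in PSPACE, a memoryless policy with an affine ranking function
and an invariant of $N_I$ affine inequalities, provided that these exist. This
leaves three questions.
\begin{compactenum}
\item \emph{Template size.} Failure for one $N_I$ says nothing about larger ones,
a limitation noted in the conclusion of~\cite{ACMZ24}. Can one terminating
computation cover all sizes?
\item \emph{Policies.} The extension in~\cite[Section~6]{ACMZ24} to policies that
depend on the current distribution is incomplete. Can all of them be covered?
\item \emph{Certificates.} Can non-affine certificates be covered at no extra cost?
\end{compactenum}

\smallskip\noindent{\bf Prior work and challenges.}
The template method was developed for distributional safety in~\cite{ACMZ23} and
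has since been extended to $\omega$-regular properties~\cite{ANZ25}. That
extension still fixes a template, and its relative completeness still concerns
memoryless policies and affine certificates. A recent method for polynomial
reachability games~\cite{CGKSZ26} also fixes templates for the strategy and the
certificate. Templates are hard to avoid. Distributional reachability is
Skolem- and Positivity-hard already for Markov chains~\cite{AAOW15}, and for linear
transition systems the existence of polyhedral invariants of unbounded size is
undecidable~\cite{Mon26}.

\smallskip\noindent{\bf Contributions.}
We answer all three questions positively when the initial distribution is
\emph{holdable} and lies outside the closure of $T$. A safe distribution is
holdable, for instance, if agents may wait in the states of its support. This is
so for the initial cells in the gridworld policies displayed in~\cite{ACMZ24}. No
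other state needs a waiting action.
\begin{compactenum}
\item \emph{Discounted certificates.} We introduce certificates of polynomial size
that guarantee reach-avoidance within exponentially many steps. Under the
assumption above, one exists whenever some policy has a \emph{convex} certificate
(Definition~\ref{def:convex}). This class contains the affine certificates of
every size under every policy. For continuous policies, it also contains
polyhedral invariants with polynomial ranking functions of every degree
(Section~\ref{sec:cert}).
\item \emph{Template-free synthesis.} We obtain a sound and terminating algorithm
that, under the same assumption, is complete relative to all convex certificates.
Its success is decided in $\Sigma_2^p$, and in NP if no safety inequality is tight
initially. The policy is computed in exponential time (Section~\ref{sec:algo}).
\item \emph{Limits.} Dropping either holdability or convexity makes the task
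Positivity-hard (Section~\ref{sec:problem}).
\item \emph{General initial distributions.} Without holdability, we extend
\cite[Theorem~3]{ACMZ24} to all policies for a given $N_I$. We also remove the
template from the verification of memoryless policies for threshold targets. Both
problems stay in PSPACE (Section~\ref{sec:general}).
\end{compactenum}
The template-free algorithm does not recover the affine certificate or decide
whether one exists. It returns a different certified policy, which in general is
not memoryless.

\smallskip\noindent{\bf Related work.}
The polyhedral description of one-step transitions between distributions is used
in~\cite{AGV18,GAXJ24}. It reduces synthesis for a \emph{given} horizon to linear
programming, so the difficulty lies in bounding the horizon. Safe reachability is
tractable in constant-rate multi-mode systems~\cite{ATW12,BOS23}, but there every
move can be slowed down, whereas we can delay only the start.

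Our proofs draw on three earlier ideas. The first is the discounted occupancy
measure~\cite{Put94}. The second is the passage from positive values of
polynomials to nonnegative coefficients. It goes back to Poincar\'e and P\'olya
and was developed for linear systems by Einsiedler, Mouat and Tuncel~\cite{EMT03}
and by Dong~\cite{Dong23}. Our Theorem~\ref{thm:sound} is a one-sided quantitative
statement of this kind, and is also related to spectral controllability tests for
convex processes~\cite{AFO86,EC21}. The third is the radial retraction in
Schaefer's fixed-point theorem~\cite{Sch55}, which we use in
Theorem~\ref{thm:complete}.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta(X)$ for the set of distributions on a finite set $X$,
$\overline{A}$ for the closure of a set $A$, and $\supp v$ for the set of nonzero
coordinates of a vector $v$. Input numbers are rational and written in binary.
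Each occurrence of $\poly$ stands for some fixed polynomial in the input length.

\smallskip\noindent{\bf Markov decision processes.}
An MDP $\mathcal M=(S,Act,\delta)$ has a finite state set $S$, a finite nonempty
action set $Act(s)$ for each state, and successor distributions
$\delta(s,a)\in\Delta(S)$. A policy chooses actions at random, possibly depending
on the history. It is \emph{memoryless} if it uses only the current state. A policy
and an initial distribution $\mu_0$ determine the \emph{stream}
$\mu_0,\mu_1,\dots$, where $\mu_t$ is the law of the state at time $t$.

An \emph{affine set} is a subset of $\Delta(S)$ given by finitely many inequalities
$h(\mu)\bowtie0$ with ${\bowtie}\in\{\ge,>\}$. As distributions have mass one, we
take each $h$ to be linear. We fix an affine \emph{safe set} $H$.

\smallskip\noindent{\bf Flows.}
Consider vectors $w\in\RR^m$ with one coordinate for each state-action pair and
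one for each inequality of $H$. Define linear maps $\src,\nxt:\RR^m\to\RR^S$ by
\[
(\src w)(s)=\sum_a w(s,a),\qquad (\nxt w)(s')=\sum_{s,a}w(s,a)\,\delta(s,a)(s').
\]
The vectors $\src w$ and $\nxt w$ have the same total mass. Let $\cL$ be the
subspace on which $w(h)=h(\src w)$ for each inequality $h$ of $H$, so that the
extra coordinates record slack. A \emph{flow} is a vector $w\in\cL$ with $w\ge0$
and $\src w\in H$. A \emph{run from $\mu_0$} is a sequence of flows
$w_0,\dots,w_N$ with $\src w_0=\mu_0$ and $\src w_{t+1}=\nxt w_t$.

While a stream stays in $H$, the joint laws of state and action form a run.
Conversely, a run is realized by playing $a$ in $s$ at time $t$ with probability
proportional to $w_t(s,a)$. A \emph{distributionally memoryless} policy $\pi$
chooses for each $\mu\in H$ a flow $w^\pi(\mu)$ with source $\mu$. Such policies
suffice for reach-avoidance~\cite[Theorem~1]{ACMZ24}, and certificates always refer
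to them. We call $\pi$ \emph{continuous} on a set if $w^\pi$ is continuous there.

A flow $e$ is \emph{resting} if $\nxt e=\src e$. A distribution is \emph{holdable}
if it is the source of a resting flow. For a rational distribution this is tested
by one linear program.

\begin{example}\label{ex:pipe}
All robots start in a base $b$, where they may wait or enter a one-way corridor
$p_1\to p_2\to p_3\to f$. The state $f$ is absorbing. Robots in $p_2$ need an
escort, which is expressed by the safety constraint
$\mu(p_1)+4\mu(p_3)\ge c\,\mu(p_2)$. The goal is a safe distribution with
$\mu(f)\ge0.9$. The initial distribution is holdable, and the safety constraint is
tight there. For $c>1$, every memoryless policy that leaves the base is unsafe at
time $2$.
\end{example}

\section{Distributional Reach-avoidance Problems}\label{sec:problem}

An instance consists of $\mathcal M$ and affine sets $\Init$, $T$ and $H$. The
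certificates of~\cite{ACMZ24} force the first and last distributions to be safe,
so we assume $\Init,T\subseteq H$. We call $T$ a \emph{threshold target} if
$T=H\cap\{\theta\bowtie0\}$ for a single linear form $\theta$.

A run $w_0,\dots,w_N$ is \emph{winning} if $\nxt w_N\in T$. Some policy satisfies
\emph{$(T,H)$-reach-avoidance from $\mu_0$} exactly when $\mu_0\in T$ or there is a
winning run from $\mu_0$. The \emph{unit}, \emph{existential} and \emph{universal}
problems concern a given $\mu_0$, some $\mu_0\in\Init$, and all $\mu_0\in\Init$,
respectively.

Following~\cite{ACMZ24}, a \emph{certificate} from $\mu_0$ under $\pi$ is a set $I$
with $\mu_0\in I\subseteq H$, together with a function $R:I\to\RR_{\ge0}$, such that
\[
\nxt w^\pi(\mu)\in I\quad\text{and}\quad R(\nxt w^\pi(\mu))\le R(\mu)-1
\qquad\text{for all }\mu\in I\setminus T.
\]
It is \emph{universal} if $\Init\subseteq I$. It is \emph{affine of size $N_I$} if
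$R$ is affine and $I$ is given by $N_I$ non-strict affine inequalities, with real
coefficients allowed. We work with a larger class.

\begin{definition}[Convex certificate]\label{def:convex}
A certificate $(R,I)$ under $\pi$ is \emph{convex} if the following hold.
\begin{compactenum}
\item \emph{Invariant.} $I$ is a closed polytope. If $T$ is a threshold target,
$I$ may be any closed convex set.
\item \emph{Ranking function.} $R$ is continuous. In addition, $R$ is convex or
$\pi$ is continuous on $I$.
\end{compactenum}
\end{definition}

Every affine certificate is convex, whatever the policy. Memoryless policies are
continuous on $I$, and so are the quotients of affine expressions used
in~\cite[Section~6]{ACMZ24}.

\begin{mdframed}
\begin{center}\textbf{Template-free Policy Synthesis}\end{center}
\noindent Given an instance, terminate with one of two correct answers:

(i) a policy together with a certificate for it; or

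(ii) the statement that no policy has a convex certificate.
\end{mdframed}

\smallskip\noindent{\bf Hardness.}
The \emph{Positivity problem} asks whether all terms of a rational linear
recurrence sequence are nonnegative. Its decidability is a long-standing
question~\cite{OW14}. The next proposition, proved in Appendix~\ref{app:hard},
explains why we need both holdability and convexity.

\begin{proposition}\label{prop:hard}
Consider unit instances with a threshold target and $\mu_0\notin\overline T$.
Positivity is decidable if there is a terminating algorithm of either of the
following kinds.
\begin{compactenum}
\item For arbitrary $\mu_0$, it accepts whenever some policy has an affine
certificate, and rejects whenever no policy satisfies reach-avoidance.
\item For holdable $\mu_0$, it decides whether some policy has a certificate,
convex or not.
\end{compactenum}
\end{proposition}

\section{Proving Distributional Reach-avoidance}\label{sec:cert}

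If $\mu_0$ is holdable, a policy can release mass from it at a geometrically
growing rate. Our certificate describes which rates can be sustained safely.

\smallskip\noindent{\bf Steady flows.}
For a set $J$ of coordinates, let $\cL_J=\{w\in\cL\mid\supp w\subseteq J\}$. A
\emph{$J$-pulse} is a polynomial $D(y)=\sum_kD_ky^k$ with coefficients in $\cL_J$
such that $\src D(y)=y\nxt D(y)$ identically. Its coefficients form a signed run
that starts and ends at zero. Let $V_J$ be the span of the coefficients of all
$J$-pulses of degree at most $m$. It is computable by Gaussian elimination.

Fix a resting flow $e$ with source $\mu_0$ and a set $J\supseteq\supp e$. For
$y\in(0,1)$, call a flow $g$ \emph{$y$-steady} if
\begin{equation}\label{eq:steady}
\supp g=J,\qquad g-e\in V_J,\qquad \src g=(1-y)\mu_0+y\nxt g .
\end{equation}
The last equation is that of an occupancy measure with discount factor $y$. It says
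that $g$ moves its source away from $\mu_0$ along a ray, multiplying the distance
by $1/y$.

\begin{definition}[Discounted certificate]\label{def:disc}
A \emph{discounted certificate} from $\mu_0$ is a tuple $(e,J,z,g)$ with
$z\in(0,1)$ that satisfies the following conditions.
\begin{compactenum}
\item \emph{Holding.} $e$ is a resting flow with $\src e=\mu_0$ and
$\supp e\subseteq J$.
\item \emph{Continuation.} A $y$-steady flow exists for every $y\in(0,z]$.
\item \emph{Target.} $g$ is $z$-steady and $\nxt g\in T$.
\end{compactenum}
\end{definition}

\begin{example}\label{ex:disc}
In Example~\ref{ex:pipe}, let $J$ contain all coordinates. A $y$-steady flow sends
mass $\lambda\in(0,1-y)$ into the corridor and has mass $\lambda y^i$ in $p_i$. It
exists exactly when $1-cy+4y^2>0$, and it has $(\nxt g)(f)=\lambda y^3/(1-y)$. So
for every $c<4$, the values $z=0.99$ and $\lambda=0.0095$ give a discounted
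certificate.

For $c=4$, Continuation fails only at $y=1/2$, and the target is unreachable.
Indeed, with $r_t=\mu_t(p_1)$, safety reads
$r_t-2r_{t-1}\ge2(r_{t-1}-2r_{t-2})$. Hence $r_t\ge2r_{t-1}$ throughout, which
gives $\mu_t(f)\le\mu_t(p_3)$.
\end{example}

Our first theorem says that discounted certificates are sound. The policy starts
with a tiny deviation from $e$ that grows very fast, which corresponds to $y$ near
$0$. It then raises $y$ so slowly that it always stays close to a $y$-steady flow.
Once $y=z$, it follows the ray into $T$. The proof is in Appendix~\ref{app:sound}.

\begin{theorem}[Soundness and horizon]\label{thm:sound}
If there is a discounted certificate from some distribution in $\Init$, then there
is a winning run of length at most $2^{\poly}$ from some distribution in $\Init$.
\end{theorem}

The second theorem is the central step. The idea is to follow solutions of the last
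equation in~\eqref{eq:steady} inside the invariant as $y$ grows. They cannot reach
$y=1$ outside the target, since a ranking function excludes resting flows. Such
solutions may, however, lie in a face from which they cannot be realized by any
run. The proof, in Appendix~\ref{app:complete}, perturbs the equation so as to
secure the first two conditions of~\eqref{eq:steady} as well.

\begin{theorem}[Compression of convex certificates]\label{thm:complete}
Let $\mu_0\notin\overline T$ be holdable. If some policy has a convex certificate
from $\mu_0$, then there is a discounted certificate from $\mu_0$.
\end{theorem}

Together, the two theorems give a horizon bound that depends on the input alone,
and not on the size, degree or coefficients of the convex certificate.

An exponential bound is unavoidable. In Example~\ref{ex:pipe}, replace the safety
constraint by $\mu(p_1)\le2^{-n}$. Every policy then needs at least $0.9\cdot2^n$
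steps. Yet leaving the base with probability $2^{-n}$ has an affine certificate,
with $I=H$ and $R$ a multiple of $4\mu(b)+3\mu(p_1)+2\mu(p_2)+\mu(p_3)$.

Discounted certificates also prove strictly more. In Example~\ref{ex:disc} with
$c<4$, shrink the target to the single point $\nxt g$. The discounted certificate
remains valid. No convex certificate exists, because $I\setminus T$ would be dense
in the compact set $I$, and then $R$ could have no minimum.

\section{Algorithm for Holdable Initial Distributions}\label{sec:algo}

We describe the algorithm for the existential problem and then treat the other two.

\smallskip\noindent{\bf Input.}
The input is $\mathcal M$, $\Init$, $T$ and $H$. There is no template parameter.

\smallskip\noindent{\bf Algorithm outline.}
If $\Init\cap T\neq\emptyset$, the algorithm returns a point of this set with the
trivial certificate. Otherwise it searches for a discounted certificate and turns
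it into a certified policy.

\smallskip\noindent{\bf Step 1 -- Guessing a certificate.}
Guess sets $P\subseteq J$ of coordinates, where $P$ contains the strict
inequalities of $H$. Compute a matrix $G(y)$ whose columns form a rational basis of
the space of $J$-pulses of degree at most $m$. Guess an algebraic number
$z\in(0,1)$ and vectors $e,u$ over $\mathbb Q(z)$, all of polynomial size. With
$g=e+G(z)u$, check that
\begin{equation}\label{eq:target}
e\in\cL_P,\quad e>0\text{ on }P,\quad \src e=\nxt e\in\Init,\quad
g>0\text{ on }J,\quad \nxt g\in T .
\end{equation}

\smallskip\noindent{\bf Step 2 -- Checking Continuation.}
Check that there are no $y\in(0,z]$ and $\lambda\in\RR^m$ with
\begin{equation}\label{eq:dual}
\lambda\ge0,\quad\supp\lambda\subseteq J\setminus P,\quad
\textstyle\sum_i\lambda_i=1,\quad\lambda^{\top}G(y)=0 .
\end{equation}
If no guess passes both steps, report failure.

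\smallskip\noindent{\bf Step 3 -- Extracting a policy.}
For $N=0,1,\dots$, solve the linear system that describes a winning run
$w_0,\dots,w_N$ from $\Init$, and stop at the first solution. By minimality, its
distributions $\mu_0,\dots,\mu_{N+1}$ are distinct. Return the policy that plays
$w_t$ at $\mu_t$, with the certificate $I=\{\mu_0,\dots,\mu_{N+1}\}$ and
$R(\mu_t)=N+1-t$, as in~\cite[Theorem~2]{ACMZ24}.

\smallskip
The following is our main theorem. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
\emph{Soundness}: The algorithm terminates on every input. If it succeeds, it
returns $\mu_0\in\Init$, a rational policy that satisfies $(T,H)$-reach-avoidance
from $\mu_0$ within $2^{\poly}$ steps, and a certificate for this policy.

\emph{Template-free relative completeness}: The algorithm succeeds whenever some
policy has a convex certificate from some holdable
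$\mu_0\in\Init\setminus\overline T$. In particular, this covers affine certificates
of every size.

\emph{Complexity}: Deciding success is in $\Sigma_2^p$. It is in NP if every
distribution in $\Init$ satisfies all inequalities of $H$ strictly. Step~3 takes
time polynomial in the input length and the length of a shortest winning run, hence
at most $2^{\poly}$.
\end{theorem}

If $T$ adds only non-strict inequalities to those of $H$, then
$\Init\cap\overline T=\Init\cap T$. In that case the initial test makes the
condition $\mu_0\notin\overline T$ unnecessary.

\smallskip\noindent{\bf Extension to unit/universal policy synthesis.}
The unit problem is the case $\Init=\{\mu_0\}$. For the universal problem, assume
that $\Init$ is closed, is disjoint from $\overline T$, and has holdable vertices.
Run Steps~1 and~2 for each vertex in turn, which takes polynomial space. If a
universal convex certificate exists, every vertex succeeds.

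Conversely, suppose that every vertex succeeds. Prefix their winning runs with
resting flows so that all have the same length $N\le2^{\poly}$. Convex combinations
of these runs are winning runs from all points of $\Init$. Let $I$ be the set of
distributions from which $T$ can be reached safely in at most $N$ steps, and let
$R$ be the least number of steps needed. Then $(R,I)$ is a universal certificate for
a policy that always plays the first flow of a shortest winning run.

\section{Extension to General Initial Distributions}\label{sec:general}

By Proposition~\ref{prop:hard}, extending Theorem~\ref{thm:main} to all initial
distributions would decide Positivity. Two of its features do extend.

First, no template is needed for the \emph{policy}. As is usual for controlled
invariant sets~\cite{Bla99}, it suffices to state that a suitable move exists at
each point. This simple observation closes the completeness gap
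of~\cite[Section~6]{ACMZ24}. Second, for a fixed memoryless policy and a threshold
target, the fixed-point argument bounds the horizon without any waiting. The proofs
are in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
The following hold without assuming holdability.
\begin{compactenum}
\item \emph{Synthesis.} Given an instance and $N_I$ in unary, one can decide in
PSPACE whether some distributionally memoryless policy has an affine certificate of
size $N_I$. If so, the certificate and a description of such a policy can be
computed in exponential time. This applies to the unit, existential and universal
problems.
\item \emph{Verification.} There is a PSPACE algorithm that takes a rational
memoryless policy $\pi$ and a unit instance with a threshold target and
$\mu_0\notin\overline T$. It accepts only if $\pi$ satisfies reach-avoidance from
$\mu_0$, and it accepts whenever $\pi$ has a convex certificate from $\mu_0$.
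\end{compactenum}
\end{theorem}

\section{Conclusion}

From a holdable initial distribution outside the closure of the target, a single
search in $\Sigma_2^p$ covers every instance that convex certificates can solve,
and an exponential horizon suffices for all of them. Our results are theoretical,
and we have not implemented the algorithm. We do not know whether the bound
$\Sigma_2^p$ is tight. It would also be interesting to remove templates for the
$\omega$-regular properties of~\cite{ANZ25}.

\begin{thebibliography}{99}\small
\bibitem{AAOW15} S.~Akshay, T.~Antonopoulos, J.~Ouaknine, J.~Worrell. Reachability
problems for Markov chains. \emph{Inf.\ Process.\ Lett.} 115, 2015.
\bibitem{ACMZ23} S.~Akshay, K.~Chatterjee, T.~Meggendorfer, \DJ.~\v{Z}ikeli\'c.
MDPs as distribution transformers: affine invariant synthesis for safety
objectives. \emph{CAV}, 2023.
\bibitem{ACMZ24} S.~Akshay, K.~Chatterjee, T.~Meggendorfer, \DJ.~\v{Z}ikeli\'c.
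Certified policy verification and synthesis for MDPs under distributional
reach-avoidance properties. \emph{IJCAI}, 2024. arXiv:2405.04015.
\bibitem{AGV18} S.~Akshay, B.~Genest, N.~Vyas. Distribution-based objectives for
Markov decision processes. \emph{LICS}, 2018.
\bibitem{ANZ25} S.~Akshay, O.~Neysari, \DJ.~\v{Z}ikeli\'c. Omega-regular
verification and control for distributional specifications in MDPs.
arXiv:2507.04286, 2025.
\bibitem{ATW12} R.~Alur, A.~Trivedi, D.~Wojtczak. Optimal scheduling for
constant-rate multi-mode systems. \emph{HSCC}, 2012.
\bibitem{AFO86} J.-P.~Aubin, H.~Frankowska, C.~Olech. Controllability of convex
processes. \emph{SIAM J.\ Control Optim.} 24, 1986.
\bibitem{BPR06} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic
Geometry}. Springer, 2nd edition, 2006.
\bibitem{Bla99} F.~Blanchini. Set invariance in control. \emph{Automatica} 35, 1999.
\bibitem{BOS23} M.~Blondin, P.~Offtermatt, A.~Sansfa\c{c}on-Buchanan. Verifying
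linear temporal specifications of constant-rate multi-mode systems.
arXiv:2304.13816, 2023.
\bibitem{CGKSZ26} K.~Chatterjee, E.~K.~Goharshady, M.~Karrabi, M.~Seeliger,
\DJ.~\v{Z}ikeli\'c. Automated approach for solving infinite-state polynomial
reachability games. arXiv:2605.10169, 2026.
\bibitem{Dong23} R.~Dong. Solving homogeneous linear equations over polynomial
semirings. \emph{STACS}, 2023. arXiv:2209.13347.
\bibitem{EMT03} M.~Einsiedler, R.~Mouat, S.~Tuncel. When does a submodule of
$(\RR[x_1,\dots,x_k])^n$ contain a positive element? \emph{Monatsh.\ Math.} 140, 2003.
\bibitem{EC21} J.~Eising, M.~K.~Camlibel. On reachability and null-controllability
of nonstrict convex processes. arXiv:2106.15929, 2021.
\bibitem{Gan59} F.~R.~Gantmacher. \emph{The Theory of Matrices}, vol.~2. Chelsea, 1959.
\bibitem{GAXJ24} Y.~Gao, A.~Abate, L.~Xie, K.~H.~Johansson. Distributional
reachability for Markov decision processes: theory and applications.
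\emph{IEEE Trans.\ Autom.\ Control}, 2024.
\bibitem{Kak41} S.~Kakutani. A generalization of Brouwer's fixed point theorem.
\emph{Duke Math.\ J.} 8, 1941.
\bibitem{Mic56} E.~Michael. Continuous selections~I. \emph{Ann.\ of Math.} 63, 1956.
\bibitem{Mon26} D.~Monniaux. The existence of polyhedral invariants is undecidable
for linear systems. arXiv:2609.31146, 2026.
\bibitem{OW14} J.~Ouaknine, J.~Worrell. Positivity problems for low-order linear
recurrence sequences. \emph{SODA}, 2014.
\bibitem{Put94} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Ren92} J.~Renegar. On the computational complexity and geometry of the
first-order theory of the reals, I--III. \emph{J.\ Symb.\ Comput.} 13, 1992.
\bibitem{Sch55} H.~Schaefer. \"Uber die Methode der a priori-Schranken.
\emph{Math.\ Ann.} 129, 1955.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Appendix\end{center}

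\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\begin{proof}[Proof of part 1]
Write the given sequence as $u_t=c^{\top}B^tb$ with $b,c\in\mathbb Q^n$. After
checking and discarding finitely many initial terms, we may take $B$ invertible.
Positive rescaling preserves signs, so assume $\|B\|_\infty\le\frac12$,
$\|b\|_\infty\le1$ and $\|c\|_1\le\frac16$.

\emph{Construction.} The MDP has $k=n+3$ disjoint components, each carrying mass
$1/k$. One is a timer $q_0\to q_1\to q_2\to q_2$ that starts in $q_0$. The others
are registers: $n$ for a vector $x$, and one each for scalars $v$ and $h$. A
register $\xi$ has four states $(\sigma,\sigma')\in\{\pm1\}^2$ and starts uniformly
distributed. The two actions of $(\sigma,\sigma')$ lead to $(\sigma',1)$ and
$(\sigma',-1)$. The previous and current values of the register are
\[
\xi^-(\mu)=k\sum\sigma\,\mu(\sigma,\sigma'),\qquad
\xi(\mu)=k\sum\sigma'\mu(\sigma,\sigma').
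\]
If all components have mass $1/k$, these values lie in $[-1,1]$. Among such
distributions, $\mu'$ can follow $\mu$ exactly when the timer has advanced and
$\xi^-(\mu')=\xi(\mu)$ for all registers. Put $j=x-B^{-1}x^-+vb$. Define $H$ by
\[
v\ge0,\qquad\|j\|_\infty\le k\,\mu(q_1),\qquad h=2h^--c^{\top}j,
\]
and let $T=H\cap\{h\ge\frac15\}$. Below, subscripts denote time.

\emph{If all $u_t\ge0$, no policy wins.} On a safe stream, $j_t=0$ for $t\ne1$. So
for $t\ge1$,
\[
B^{t-1}x_t=j_1-\sum_{s=1}^tv_sB^{s-1}b,\qquad h_t=-2^{t-1}c^{\top}j_1 .
\]
It follows that $h_t\le-2^{t-1}c^{\top}B^{t-1}x_t\le\frac16$.

\emph{If $u_N<0$, there is an affine certificate.} Take a small $\eps>0$. Let
$x_t=\eps B^{N+1-t}b$ for $1\le t\le N$, let $v_{N+1}=\eps$, and let
$h_t=2^{t-1}\eps|u_N|$ for $t\ge1$. All other values are zero. Then $j_1=\eps B^Nb$
and $j_t=0$ otherwise. For $t\le N+4$, define
$\mu_t(\sigma,\sigma')=(1+\sigma\xi_{t-1}+\sigma'\xi_t)/(4k)$ on each register,
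with the timer in its position at time $t$. These distributions form a safe stream.

Let $d$ equal $(\sigma/2+\sigma')/(4k)$ on the states of $h$ and zero elsewhere.
Adding $\lambda d$ raises $h^-$ by $\lambda/2$ and $h$ by $\lambda$, and
$\mu_{N+4}=\mu_{N+3}+h_{N+3}d$. Consider the polytope
\[
I=\bigl(\conv\{\mu_0,\dots,\mu_{N+3}\}+\RR_{\ge0}\,d\bigr)\cap\{h\le\tfrac12\}.
\]
For small $\eps$, all register values on $I$ lie in $[-\frac12,\frac12]$. So $I$
consists of distributions, and $I\subseteq H$ by linearity. At
$\mu=\sum_t\beta_t\mu_t+\lambda d\in I\setminus T$, let the policy move to
$\mu'=\sum_t\beta_t\mu_{t+1}+2\lambda d$. Then $h(\mu')=2h(\mu)+\beta_0h_1$. This is
at most $\frac12$, so $\mu'\in I$. It is also at least $h(\mu)+h_1$. Hence $I$ and
$R=(1-h)/h_1$ form an affine certificate.
\end{proof}

\begin{proof}[Proof of part 2]
By~\cite{AAOW15}, Positivity reduces to the following question. Given a rational
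Markov chain, states $s,s'$ and a rational $r$, does the $t$-step probability from
$s$ to $s'$ exceed $r$ for some $t$? We may assume $r>0$, as the other cases are
decidable by graph search. Add an initial state that can wait or move to $s$, and
take $H=\Delta(S)$ and $T=\{\mu(s')>r\}$. Under any policy, $\mu_t(s')$ is a convex
combination of $0$ and those probabilities. So $T$ can be reached exactly when the
answer is yes. Finally, $T$ can be reached exactly when some policy has a
certificate, by the construction in Step~3.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

Put $K_J(y)=\{v\in V_J\mid\src v=y\nxt v\}$. The last two conditions
of~\eqref{eq:steady} say that $g-e\in K_J(y)$.

\begin{lemma}\label{lem:pulse}
\textup{(a)} If an infinite sequence $x_0,x_1,\ldots\in\cL_J$ satisfies
$\src x_0=0$ and $\src x_{t+1}=\nxt x_t$ for all $t$, then every $x_t$ lies in $V_J$.

\textup{(b)} For every real $y$, the space $K_J(y)$ is the column space of $G(y)$.
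\end{lemma}

\begin{proof}
Apply Kronecker's canonical form~\cite[Chapter~XII]{Gan59} to the pencil
$(\src-y\nxt):\cL_J\to\RR^S$. In suitable bases, independent of $y$, the pencil is
block diagonal. It has $k\times(k+1)$ blocks
$(v_0,\dots,v_k)\mapsto(v_i-yv_{i-1})_{i=1}^k$ with $k\ge0$, and a remaining block
whose columns are linearly independent over $\RR(y)$. Let $V\subseteq\cL_J$ be the
sum of the domains of the blocks of the first kind.

In (a), the pencil annihilates the formal series $\sum_tx_ty^t$. The component of
this series in the remaining block must vanish, so every $x_t$ lies in $V$. In
particular $V_J\subseteq V$. At every $y$, the kernel of a block of the first kind
is spanned by $(1,y,\dots,y^k)$. This is a pulse of degree below $m$ whose
coefficients span the domain of the block. So $V=V_J$, and both claims follow.
\end{proof}

Let $e$ be resting and $P=\supp e\subseteq J$. Note that $P$ contains the strict
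inequalities of $H$. Call $y\in(0,1)$ \emph{good} if
\begin{equation}\label{eq:good}
G(y)u>0\text{ on }J\setminus P\quad\text{for some }u .
\end{equation}
This depends only on $P$ and $J$. A $y$-steady flow exists exactly when $y$ is
good. One direction is Lemma~\ref{lem:pulse}(b). For the other, $v=G(y)u$ satisfies
$\src v=y\nxt v$ with $y\ne1$, so $\src v$ has mass zero. Hence $e+\eps v$ is a
$y$-steady flow for all sufficiently small $\eps>0$.

\smallskip\noindent{\bf Short numbers.}
Call a rational polynomial \emph{short} if its degree and bit size are at most
$\poly$. A rational function is short if it is a quotient of short polynomials. A
real number is short if it is a root of a nonzero short polynomial. We use the
following standard facts~\cite[Chapters~8 and~10]{BPR06}, nested only a bounded
number of times.
\begin{compactitem}
\item Sums, differences and midpoints of two short numbers are short. So is the
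value of a short rational function at a short number.
\item A nonzero short number has absolute value between $2^{-\poly}$ and
$2^{\poly}$.
\item A short number has a description of polynomial length, from which the sign of
a short polynomial at it is computable in polynomial time.
\end{compactitem}
Consequently, a short polynomial that is positive on a compact interval with short
endpoints is at least $2^{-\poly}$ there. Indeed, its minimum is attained at an
endpoint or at a root of its derivative.

\begin{lemma}\label{lem:param}
Consider a system of polynomially many strict and non-strict linear inequalities in
polynomially many unknowns, whose coefficients are short polynomials in a parameter
$y$. There is a finite family of vectors of short rational functions such that, at
each $y$ where the system is feasible, some member is defined and is a solution.
The feasible values of $y$ form a finite union of points and intervals whose finite
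endpoints are short.
\end{lemma}

\begin{proof}
Add a variable $\tau\in[0,1]$, replace each strict inequality $f>0$ by $f\ge\tau$,
and pass to the standard form $A(y)x=b(y)$, $x\ge0$. At a feasible $y$, the maximum
of $\tau$ is positive and is attained at a basic solution. By Cramer's rule, each
square submatrix of $A$ that is not identically singular gives one candidate vector
of short rational functions. The set of $y$ at which a candidate solves the
original system is determined by signs of short polynomials.
\end{proof}

\begin{lemma}\label{lem:short}
If there is a discounted certificate from $\Init$, then there is one in which $z$
is short and $g=e+G(z)u$, where the entries of $e$ and $u$ are values of short
rational functions at $z$.
\end{lemma}

\begin{proof}
Keep $P=\supp e$ and $J$ fixed. By Lemma~\ref{lem:param} for~\eqref{eq:good}, the
numbers $z\in(0,1)$ that satisfy Continuation form an interval with short
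endpoints. System~\eqref{eq:target} is linear in $(e,u)$, so the lemma applies to it
too, with parameter $z$. Its feasible set meets that interval. The intersection
contains a short number, namely an isolated point or the midpoint of a component.
Lemma~\ref{lem:param} then supplies $e$ and $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sound}}\label{app:sound}

Take a certificate as in Lemma~\ref{lem:short}, and let $P=\supp e$. The numbers
$z$ and $1-z$, and all nonzero entries of $e$ and $g$, are at least $2^{-\poly}$.
Norms in this section are maximum norms.

\begin{lemma}\label{lem:family}
There are $d\le\poly$, $1\le\Lambda\le2^{\poly}$, $\alpha\in(0,z)$, and $J$-pulses
$D^y$ of degree at most $d$ for $y\in[\alpha,z]$, such that:
\begin{compactenum}[(a)]
\item each coefficient $D^y_k$ has norm at most $\Lambda$ and is
$\Lambda$-Lipschitz in $y$;
\item $D^y(y)\ge1/\Lambda$ on $J\setminus P$;
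\item $D^z(z)=g-e$;
\item $\sum_{k\le t}D^\alpha_k\alpha^k\ge0$ on $J\setminus P$ for every $t\ge0$.
\end{compactenum}
\end{lemma}

\begin{proof}
In this proof, lower bounds on vectors refer to the coordinates in $J\setminus P$.
Apply Lemma~\ref{lem:param} to~\eqref{eq:good}, and multiply each resulting
$G(y)u(y)$ by the square of a common denominator. This gives a finite family
$\mathcal D$ of short pulses such that, at each good $y$, some member is positive.
Let $\Sigma$ consist of $0$, $z$, and the real roots of all nonzero coordinate
polynomials of members of $\mathcal D$. Distinct points of $\Sigma$ are at distance
at least some $\rho=2^{-\poly}$.

Choose $D^-\in\mathcal D$ positive at $\rho/2$. It is positive on $(0,\rho)$, so in
each coordinate of $J\setminus P$ its lowest nonzero coefficient is positive. For a
suitable $\alpha=2^{-\poly}<\rho/2$, the lowest term at $\alpha$ exceeds the sum of
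the absolute values of the other terms. So $D^-$ satisfies (d). Also let
$D^+(y)=G(y)u$, with the constant vector $u$ of Lemma~\ref{lem:short}. It satisfies
(c), and its coefficients have norm at most $2^{\poly}$.

Let $\Sigma'=\{\alpha\}\cup(\Sigma\cap[\alpha,z])$. For $s\in\Sigma'$, consider the
points of $[\alpha,z]$ for which $s$ is a nearest point of $\Sigma'$. They form a
compact interval with short endpoints that contains no point of
$\Sigma\setminus\{s\}$. A member of $\mathcal D$ that is positive at $s$ is thus
positive on this interval, and hence at least $2^{-\poly}$ on it. So there is
$\gamma=2^{-\poly}$ such that each $y\in[\alpha,z]$ has some $D\in\mathcal D$ with
$D(y)\ge\gamma$. We may also assume $D^-(\alpha)\ge\gamma$ and $D^+(z)\ge\gamma$.

All these pulses have derivatives of norm at most $2^{\poly}$ on $[0,1]$. Split
$[\alpha,z]$ into $2^{\poly}$ equal cells, on each of which every one of them varies
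by at most $\gamma/2$. Assign to each grid point a pulse that is at least $\gamma$
there, using $D^-$ at $\alpha$ and $D^+$ at $z$. Define $D^y$ by linear
interpolation between grid points. Then $D^y(y)\ge\gamma/2$. Since
$z-\alpha\ge\rho/2$, the cells have length at least $2^{-\poly}$. So (a) and (b)
hold for some $\Lambda\le2^{\poly}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Put $\eps=(d+1)^{-3}\Lambda^{-2}$. Let $y_t=\alpha$ for $t\le d$, and
$y_{t+1}=\min\{z,y_t+\eps\}$ for $t\ge d$. With $N_1=2d+\lceil1/\eps\rceil$, we have
$y_t=z$ for all $t\ge N_1-d$. Choose the least $N\ge N_1$ with
\begin{equation}\label{eq:N}
(d+1)\Lambda\,z^{N-N_1}<\min_{i\in P}e_i .
\end{equation}
Since $1-z\ge2^{-\poly}$, we have $N\le2^{\poly}$. Define $\sigma_N=1$ and
$\sigma_{t-1}=y_t\sigma_t$. For $0\le t\le N$, set
\[
x_t=\sum_{k=0}^{\min\{t,d\}}\sigma_{t-k}\,D_k^{\,y_{t-k}},\qquad w_t=e+x_t .
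\]
The sequence $(x_t)$ is a sum of scaled and shifted coefficient sequences of
pulses. Hence $w_t\in\cL_J$, $\src w_0=\src e$ and $\src w_{t+1}=\nxt w_t$. In
particular, every $\src w_t$ has mass one. It remains to check signs and the last
flow.

\emph{Coordinates in $J\setminus P$.} For $t<d$ we have
$x_t=\sigma_t\sum_{k\le t}D^\alpha_k\alpha^k$, which is nonnegative there by (d).
Now let $t\ge d$ and $k\le d$. The ratio
$\sigma_{t-k}/\sigma_t=y_t\cdots y_{t-k+1}$ is within $d^2\eps$ of $y_t^k$. By (a),
$D_k^{y_{t-k}}$ is within $\Lambda d\eps$ of $D_k^{y_t}$. Therefore
\[
\bigl\|x_t/\sigma_t-D^{y_t}(y_t)\bigr\|\le(d+1)(d^2+d)\Lambda\eps\le1/\Lambda ,
\]
and (b) gives $x_t\ge0$ on $J\setminus P$.

\emph{Coordinates in $P$.} For $t\le N_1$ we have
$\|x_t\|\le(d+1)\Lambda\sigma_{N_1}$ and $\sigma_{N_1}=z^{N-N_1}$. So $w_t>0$ on $P$
by~\eqref{eq:N}. For $t\ge N_1$, property (c) gives $x_t=\sigma_t(g-e)$. Then
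$w_t=(1-\sigma_t)e+\sigma_tg$, which is again positive on $P$.

As $P$ contains the strict inequalities of $H$, every $w_t$ is a flow. Finally
$w_N=g$, so the run is winning.
\end{proof}

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

We use two classical theorems on set-valued maps with nonempty closed convex values
in a Euclidean space. By Kakutani's theorem~\cite{Kak41}, such a map from a nonempty
compact convex set to itself has a fixed point if its graph is closed. By Michael's
theorem~\cite{Mic56}, such a map on a metric space has a continuous selection if it
is lower semicontinuous.

Let $(R,I)$ be a convex certificate from $\mu_0\notin\overline T$ under $\pi$. Put
\[
B=\overline{I\setminus T},\qquad O=I\setminus B,\qquad
F(x)=\{\text{flows }g\mid\src g=x,\ \nxt g\in I\}.
\]
Then $O\subseteq T$, the set $O$ is open in $I$, and $B$ contains a neighbourhood of
$\mu_0$ in $I$. Since $I$ is a compact subset of $H$, the flows with source in $I$
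form a compact set. The next lemma does not use holdability.

\begin{lemma}\label{lem:normal}
There is a function $\varphi(x)=\max\{0,\ell_1(x-\mu_0),\dots,\ell_r(x-\mu_0)\}$,
with each $\ell_i$ linear, such that $E=\{x\in I\mid\varphi(x)\le1\}$ contains $B$.
Moreover, there is a set-valued map $\Phi$ on $E$, with closed graph and nonempty
convex values $\Phi(x)\subseteq F(x)$, such that $\Phi(x)$ contains no resting flow
when $x\in B$.
\end{lemma}

\begin{proof}
By compactness and continuity of $R$, each $x\in B$ has some $g\in F(x)$ with
$R(\nxt g)\le R(x)-1$. If $\pi$ is continuous, $w^\pi(x)$ is such a flow.

\emph{Case 1: $T=H\cap\{\theta\bowtie0\}$.} The certificate shows that
$T\ne\emptyset$. If $\theta(\mu_0)\ge0$, the segment from $\mu_0$ to a point of $T$
would show that $\mu_0\in\overline T$. So $\theta(\mu_0)<0$, and hence
$B=I\cap\{\theta\le0\}$. Take $\varphi(x)=\max\{0,1-\theta(x)/\theta(\mu_0)\}$,
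which gives $E=B$. If $\pi$ is continuous, let $\Phi(x)=\{w^\pi(x)\}$. Otherwise $R$
is convex, and we let $\Phi(x)=\{g\in F(x)\mid R(\nxt g)\le R(x)-1\}$.

\emph{Case 2: $I$ is a polytope.} Then $B$ is a finite union of polytopes, so
$E=\conv B$ is a polytope. It contains a neighbourhood of $\mu_0$ in $I$. So any
defining inequality of $E$ that is tight at $\mu_0$ holds on all of $I$. The other
defining inequalities can be written as $\ell_i(x-\mu_0)\le1$, which gives $\varphi$.

By convexity, $F(x)\ne\emptyset$ for all $x\in E$. The map $F$ is lower
semicontinuous on $E$. Indeed, if $x_n\to x$ in the polytope $E$, then
$x_n=(1-\lambda_n)x+\lambda_nx_n'$ with $x_n'\in E$ and $\lambda_n\to0$. For
$g\in F(x)$ and any $g_n'\in F(x_n')$, the flows
$(1-\lambda_n)g+\lambda_ng_n'\in F(x_n)$ tend to $g$.

Define $F'=F$ on $E\setminus B$. For $x\in B$, let $F'(x)=\{w^\pi(x)\}$ if $\pi$ is
continuous. Otherwise let $F'(x)$ be the closure of
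$\{g\in F(x)\mid R(\nxt g)<R(x)-\frac12\}$. In both cases the values are nonempty,
closed and convex, and the restriction of $F'$ to $B$ is lower semicontinuous. Since
$B$ is closed and $F'\subseteq F$, the map $F'$ is lower semicontinuous on $E$. Take
a continuous selection $f$ of $F'$ and set $\Phi(x)=\{f(x)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Fix a resting flow $e$ with source $\mu_0$. We repeatedly use the identity
$\varphi(\mu_0+s(x-\mu_0))=s\,\varphi(x)$ for $s\ge0$.

\smallskip\noindent\emph{Step 1: the set $J$.}
Consider the runs from $\mu_0$ all of whose flows satisfy $\src w\in E$ and
$\nxt w\in I$. Let $\Gamma$ be the set of flows that occur in them. Then
$e\in\Gamma$. Runs can be aligned by prefixing copies of $e$, so $\Gamma$ is convex.
Hence $Z=\nxt\Gamma$ is convex, and it contains $\mu_0$. By construction,
\begin{equation}\label{eq:ext}
\Phi(x)\subseteq\Gamma\qquad\text{for all }x\in Z\cap E .
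\end{equation}
Let $J$ be the union of the supports of the flows in $\Gamma$.

We claim that $\Gamma-e\subseteq V_J$. Given a run $w_0,\dots,w_n$ as above, put
$c_0=\dots=c_n=1$. For $t\ge n$, let $s_t=1/\max\{1,\varphi(\nxt w_t)\}$. The point
$\mu_0+s_t(\nxt w_t-\mu_0)$ lies in $Z\cap E$, so by~\eqref{eq:ext} it is the source
of some $w_{t+1}\in\Gamma$. Put $c_{t+1}=c_t/s_t$. The infinite sequence
$x_t=c_t(w_t-e)$ satisfies the hypotheses of Lemma~\ref{lem:pulse}(a), which proves
the claim. As $V_J$ is closed, also $\overline\Gamma-e\subseteq V_J$.

By convexity, some $g^\circ\in\Gamma$ has support $J$. Fix a run
$w_0,\dots,w_k=g^\circ$ from $\mu_0$ inside $\Gamma$. For $y>0$, put
$X(y)=\sum_{j=0}^ky^{j-k}(w_j-e)\in V_J$. Telescoping gives
\begin{equation}\label{eq:X}
\src X(y)-y\nxt X(y)=-y\nxt(g^\circ-e).
\end{equation}

\smallskip\noindent\emph{Step 2: perturbed fixed points.}
Fix $\eps\in(0,\frac12]$, and write $p(g)=(1-\eps)\nxt g+\eps\nxt g^\circ$. Call a
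pair $(s,g)\in(0,1]\times\overline\Gamma$ a \emph{solution} if
\begin{equation}\label{eq:fix}
g\in\Phi(\src g)\qquad\text{and}\qquad\src g=\mu_0+s\,(p(g)-\mu_0).
\end{equation}
Call a solution \emph{terminal} if $s=1$ or $s\,\varphi(p(g))=1$.

For $c\in(0,1]$, define continuous maps on $\overline\Gamma$ by
\[
s_c(g)=\frac{c}{\max\{1,\,c\,\varphi(p(g))\}},\qquad
q_c(g)=\mu_0+s_c(g)\,(p(g)-\mu_0)\in E .
\]
The map $g\mapsto\Phi(q_c(g))\cap\overline\Gamma$ has closed graph and convex
values. For $g\in\Gamma$ its value is nonempty by~\eqref{eq:ext}, because
$q_c(g)\in Z\cap E$. By compactness, its values are then nonempty on all of
$\overline\Gamma$. Kakutani's theorem gives a fixed point $g$, and $(s_c(g),g)$ is a
solution. Either $s_c(g)=c$, or $s_c(g)<c$ and the solution is terminal.

Taking $c=1$ shows that terminal solutions exist. They all have
$s\ge s_{\min}:=1/\max\{1,\max_I\varphi\}$, so they form a compact set. Let
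$(s_\eps,g_\eps)$ be a terminal solution with least $s$. For $c<s_\eps$, minimality
rules out the second alternative above. So there is a solution $(s,g)$ for
\emph{every} $s\in(0,s_\eps]$.

\smallskip\noindent\emph{Step 3: cancelling the perturbation.}
Let $(s,g)$ be a solution, and put $y=(1-\eps)s$ and $\eta=\eps/(1-\eps)$. The
second part of~\eqref{eq:fix} becomes
\[
\src(g-e)-y\nxt(g-e)=\eta\,y\nxt(g^\circ-e).
\]
With~\eqref{eq:X}, this gives $g-e+\eta X(y)\in K_J(y)$. Define
\[
\hat g=\frac{g+\eta\sum_{j=0}^ky^{j-k}w_j}{1+\eta\sum_{j=0}^ky^{j-k}} .
\]
This is a convex combination of flows in $\overline\Gamma$ with positive weight on
$g^\circ$. So $\supp\hat g=J$ and $\nxt\hat g\in I$. Also, $\hat g-e$ is a multiple
of $g-e+\eta X(y)$. Hence $\hat g$ is $y$-steady.

Thus Continuation holds for $z_\eps=(1-\eps)s_\eps\in(0,1)$. Let $\hat g_\eps$ be
the $z_\eps$-steady flow obtained from $g_\eps$. The run $w_0,\dots,w_k$ does not
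depend on $\eps$, and $z_\eps\ge s_{\min}/2$. So $\hat g_\eps-g_\eps\to0$ as
$\eps\to0$.

\smallskip\noindent\emph{Step 4: entering the target.}
Let $\eps\to0$ along a sequence on which $(s_\eps,g_\eps)$ converges, say to
$(s,g)$. Then $g\in\Phi(\src g)$ and $\src g=\mu_0+s(\nxt g-\mu_0)$.
\begin{compactitem}
\item If $s=1$, then $g$ is resting. By Lemma~\ref{lem:normal},
$\nxt g=\src g\notin B$.
\item If $s<1$, then terminality gives $s\,\varphi(\nxt g)=1$ in the limit. So
$\nxt g\notin E$, and again $\nxt g\notin B$.
\end{compactitem}
In both cases $\nxt g\in O$. The points $\nxt\hat g_\eps$ lie in $I$ and converge to
$\nxt g$, and $O$ is open in $I$. So $\nxt\hat g_\eps\in O\subseteq T$ for some
$\eps$. Then $(e,J,z_\eps,\hat g_\eps)$ is a discounted certificate.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Gordan's theorem of the alternative, \eqref{eq:dual} is solvable at $y$ exactly
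when~\eqref{eq:good} is not. So a guess that passes Steps~1 and~2 is a discounted
certificate. Conversely, by Lemma~\ref{lem:short}, some guess passes whenever a
discounted certificate from $\Init$ exists.

\smallskip\noindent\emph{Soundness.}
If a guess passes, then Step~3 stops at some $N\le2^{\poly}$ by
Theorem~\ref{thm:sound}. Its linear systems have rational data, so the run it finds
is rational. The returned pair $(R,I)$ satisfies the certificate conditions by
construction.

\smallskip\noindent\emph{Relative completeness.}
Under the stated hypothesis, Theorem~\ref{thm:complete} provides a discounted
certificate from $\Init$.

\smallskip\noindent\emph{Complexity.}
The guess in Step~1 has polynomial length, and~\eqref{eq:target} is checked in
polynomial time by sign evaluations at $z$. Suppose that~\eqref{eq:dual} is solvable
for some $y\in(0,z]$. By Lemma~\ref{lem:param}, it is then solvable for a short
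$y\in(0,z]$, with $\lambda$ given by short rational functions of $y$. So failure of
Step~2 is in NP, and success of the algorithm is in $\Sigma_2^p$. Each system in
Step~3 has size polynomial in $N$ and the input length, and is solved in polynomial
time by linear programming.

Finally, suppose that no inequality of $H$ is tight on $\Init$. We show that Step~2
can be omitted, which gives the NP bound. Take a guess that passes Step~1. The set
$J\setminus P$ contains only state-action pairs. The support of $\src g$ contains
those of $\mu_0=\src e$ and $\nxt g$. So the memoryless policy that plays
proportionally to $g$ never leaves this support when started from $\mu_0$.

Let $w_t\in\cL_J$ be its state-action law at time $t$, extended by slack coordinates
that may be negative, and put $g_y=(1-y)\sum_ty^tw_t$. The last equation
of~\eqref{eq:steady} has a unique solution for a fixed memoryless policy, so
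$g_z=g$. Hence, for each $y\in(0,1)$, the vector $g_y$ is positive on all
state-action pairs in $J$. Lemma~\ref{lem:pulse}(a), applied to $w_t-e$, gives
$g_y-e\in K_J(y)$. So every $y\in(0,1)$ is good.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}[Proof of part 1]
Quantify over the coefficients of an affine pair $(R,I)$ of size $N_I$ in the
sentence
\begin{align*}
\exists R,I,\mu_0\ \forall\mu\ \exists g:\quad
&\mu_0\in\Init\cap I\ \wedge\
\bigl(\mu\in I\Rightarrow\mu\in H\wedge R(\mu)\ge0\bigr)\ \wedge\\
&\bigl(\mu\in I\setminus T\Rightarrow g\text{ is a flow}\wedge\src g=\mu\wedge
\nxt g\in I\wedge R(\nxt g)\le R(\mu)-1\bigr).
\end{align*}
For the universal problem, replace the first conjunct by
$\mu\in\Init\Rightarrow\mu\in I$. An affine certificate under any policy $\pi$
satisfies the sentence with $g=w^\pi(\mu)$. Conversely, given $(R,I)$, the admissible
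flows at each $\mu\in I\setminus T$ form a nonempty compact polytope. The policy that
plays its lexicographically least point has $(R,I)$ as a certificate.

The sentence has polynomial size, bounded degree and three quantifier blocks. For a
fixed number of blocks, truth over the reals is decidable in PSPACE, and algebraic
values for the outer variables are computable in exponential
time~\cite{Ren92,BPR06}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $M$ be the linear map on distributions induced by $\pi$, and suppose that $\pi$
has a convex certificate. Use Case~1 of Lemma~\ref{lem:normal}. There
$\theta(\mu_0)<0$, and $M$ maps $E=I\cap\{\theta\le0\}$ into $I$ with no fixed
point. By Brouwer's theorem, the continuous self-map of $E$ given by
\[
x\mapsto\mu_0+s(x)(Mx-\mu_0),\qquad s(x)=1/\max\{1,\varphi(Mx)\},
\]
has a fixed point $x$. Put $s=s(x)$. Since $Mx\ne x$, we have $s<1$. So
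$\varphi(x)=1$, that is, $\theta(x)=0$. Solving the fixed-point equation gives
$x=(1-s)\sum_ts^t\mu_t$, and therefore
\[
\sum_{t\ge0}s^t\theta(\mu_t)=\theta\bigl((\mathrm{Id}-sM)^{-1}\mu_0\bigr)=0 .
\]
The middle expression is a short rational function of $s$ that is nonzero at $0$.
So $s$ is short, and $1-s\ge2^{-\poly}$. If $\theta(\mu_t)\le0$ for all $t<N$, where
$N\ge1$, then
\[
|\theta(\mu_0)|\le\frac{s^N}{1-s}\,\max_{\Delta(S)}|\theta| ,
\]
which forces $N\le2^{\poly}$. The stream stays in $I\subseteq H$ up to and including
its first visit to $T$. So this visit occurs within $N^*=2^{\poly}$ steps, where
$N^*$ depends only on the input length.

The algorithm examines $t=0,\dots,N^*$ with a binary counter. It accepts if it finds
$\mu_t\in T$ before finding any $\mu_t\notin H$, and rejects otherwise. By repeated
squaring, each sign test on $M^t\mu_0$ is an existential sentence over the reals of
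polynomial size. So the whole procedure runs in polynomial space. It accepts only
when reach-avoidance holds, and by the bound above it accepts whenever a convex
certificate exists.
\end{proof}

\end{document}
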